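# Lower bounds for the power sum method applied to Rosenthal's Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Hobert (2020) showed that Rosenthal's Gibbs sampler for a random effects model with $n$ groups is trace-class. They then studied its spectral gap for large $n$ by simulating power sums of its eigenvalues. We determine the limits of this approach when the hyperparameters are fixed and the sample variance converges to a value above the error variance. With their auxiliary density, the estimator of a fixed power sum is ratio consistent if and only if the Monte Carlo sample size $N$ satisfies $\log N/\sqrt n\to\infty$. If $N$ grows polynomially and faster than $\sqrt n$, the estimator converges to a finite constant and its estimated standard error vanishes, although the power sum diverges. The resulting "upper bound" on the second largest eigenvalue can be false. With the best possible auxiliary density and power, certifying a bound $u<1$ above an explicit threshold takes $N=n^{\beta(u)+o(1)}$ draws, where $\beta(u)>0$ is given in closed form. Finally, for each fixed data set with $n\ge3$, the $j$th eigenvalue is $\exp\{-(C+o(1))j^{1/3}\}$ for an explicit $C$.

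## 1 Introduction

Whether a Markov chain Monte Carlo algorithm is useful for large data sets depends on how its convergence rate changes with the sample size. Since this is hard to settle analytically, it is natural to estimate the rate by simulation on larger and larger data sets and look for a trend. This paper shows how far one such program can be taken.

The model is
$$y_i=\theta_i+e_i,\qquad i=1,\dots,n,$$
where the $\theta_i$ are $\mathrm N(\mu,A)$, the $e_i$ are $\mathrm N(0,V)$, all are independent, and $V$ is known. The prior on $\mu$ is flat. Independently, $A\sim\mathrm{IG}(a,b)$, with density proportional to $A^{-a-1}e^{-b/A}$, where $a,b>0$. The Gibbs sampler of Rosenthal (1996) alternates between the blocks $\theta=(\theta_1,\dots,\theta_n)$ and $(\mu,A)$.

Davis and Hobert (2020), hereafter D&H, proved that the marginal chains of this sampler are trace-class when $n\ge3$. Write the eigenvalues as $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_*=\lambda_1$. The power sums $s_l=\sum_j\lambda_j^l$ give the bounds
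$$\lambda_*\le u_l:=(s_l-1)^{1/l}.$$
Qin, Hobert and Khare (2019) constructed an unbiased estimator of $s_l$ from $N$ independent draws. D&H found an auxiliary density for which it has finite variance. Their estimates of $u_l$, for $n$ up to $10^7$, appear to level off below one.

Our first contribution is to show that such leveling off says nothing reliable about the gap. For fixed $l$, the power sum $s_l$ grows linearly in $n$, so $u_l\to\infty$. Over a very wide range of $N$, however, the estimator converges to a constant that does not depend on the prior. For small $b$, the corresponding estimate of $u_l$ can lie below $\lambda_*$. If $b$ decreases slowly with $n$, the simulation reports a gap bounded away from zero while the true gap tends to zero. Ratio consistency holds exactly when $\log N/\sqrt n\to\infty$.

Our second contribution concerns possible improvements. We prove a lower bound on $N$ that holds for every auxiliary density and every $l$, together with a matching upper bound. The optimal cost is a positive power of $n$, and the exponent can be arbitrarily large. We also sharpen the trace-class property to exact logarithmic asymptotics for the eigenvalues when $n$ is fixed.

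Section 2 reviews the power sum method. Section 3 treats the estimator used by D&H, and Section 4 contains the results on improvements. A short discussion follows in Section 5. The proofs are in the Appendix.

## 2 Markov Chain Background

Write $x=(\mu,A)$, and use $\pi$ for all posterior densities. The marginal chain with transition density
$$k(x'\mid x)=\int\pi(x'\mid\theta)\,\pi(\theta\mid x)\,d\theta$$
defines a positive self-adjoint operator $K$ on $L^2(\pi)$ (Liu, Wong and Kong, 1994). The operator $\tilde K$ of the $\theta$-chain is also positive and self-adjoint, and has the same nonzero eigenvalues. Theorem 2 of Qin et al. (2019) says that such an operator is trace-class if and only if $\int k(x\mid x)\,dx<\infty$, and that then
$$s_l=\int k^l(x\mid x)\,dx,$$
where $k^l$ is the $l$-step density.

Let $\omega$ be an almost everywhere positive density. Draw $X\sim\omega$, draw $\theta$ from $\pi(\cdot\mid X)$, and run the $\theta$-chain for $l-1$ further steps to obtain $\theta^*$. Set
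$$W=\pi(X\mid\theta^*)/\omega(X).$$
The estimator $\hat s_l$ is the average of $N$ independent copies $W_1,\dots,W_N$. Its estimated standard error, $\widehat{\mathrm{se}}$, is their sample standard deviation divided by $\sqrt N$. The estimate of $u_l$ is $\hat u_l=(\hat s_l-1)_+^{1/l}$. The variable $W$ is unchanged by reparametrization of $x$, and for every measurable set $H$,
$$\mathrm E[W\,1\{X\in H\}]=\int_Hk^l(x\mid x)\,dx.\tag{1}$$

Let $r_1(x,\theta)=\pi(x\mid\theta)/\pi(x)$ and $r_l(x,\cdot)=\tilde K^{l-1}r_1(x,\cdot)$. Then $r_l(x,\cdot)$ is the density of $\theta^*$ given $X=x$, relative to the posterior of $\theta$, and
$$k^l(x\mid x)/\pi(x)=\langle r_1(x,\cdot),\tilde K^{l-1}r_1(x,\cdot)\rangle .$$
Since $\tilde K$ is a positive contraction that fixes constants,
$$\pi(x)\le k^l(x\mid x)\le k(x\mid x),\qquad \|r_l-1\|^2=s_{2l-1}-1.\tag{2}$$
The norm is the $L^2$ norm for the product of the two posterior marginals.

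We count eigenvalues with $\mathcal N(L)=\#\{j:\lambda_j>e^{-L}\}$.

## 3 Rosenthal's Gibbs Sampler

### 3.1 Earlier work

Rosenthal (1996) proved geometric ergodicity for fixed $n$. Yang and Rosenthal (2023) proved that the mixing time from a suitable starting point is bounded in $n$. Ascolani and Zanella (2024) obtained bounded mixing times from warm starts for a broad class of hierarchical models, by comparison with a limiting Gaussian Gibbs sampler. They also showed by example that this comparison need not control spectral gaps.

Qin et al. (2019) studied the efficiency of their estimator for a fixed chain, and noted that the variance of $\hat u_l$ becomes large as $l$ increases. Chatterjee and Diaconis (2018) showed that the empirical variance is, in general, an unreliable diagnostic for importance sampling. Hsu et al. (2019) proved lower bounds for estimating the gap of an unknown finite chain from one trajectory. None of these results determines the cost of the power sum method as the data set grows.

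### 3.2 What does the simulation converge to?

Let $\Delta=\sum_i(y_i-\bar y)^2$. Our large $n$ results use the following condition.

**(A)** The constants $a,b,V$ are fixed, and $\Delta/(n-1)\to V+A_0$ for some $A_0\in(0,\infty)$.

This holds almost surely if the data come from the model with $A=A_0$, as in D&H. We treat the data as deterministic, so all probabilities refer to the simulation. Define
$$\gamma=\frac{bA_0}{V^2},\qquad\rho_\mu=\frac V{V+A_0},\qquad\rho_A=1-\Big(\frac{A_0}{V+A_0}\Big)^2,\qquad\tilde s_l=\frac1{(1-\rho_\mu^l)(1-\rho_A^l)} .$$
The number $\tilde s_l$ is the $l$th power sum of the limiting Gaussian sampler. Since $\rho_\mu<\rho_A$, we have $(\tilde s_l-1)^{1/l}\to\rho_A$ as $l\to\infty$.

We first identify the quantity being estimated. The proof is in Appendix A.

**Proposition 1.** *Under (A), for each fixed $l\ge1$ and $L>0$,*
$$\frac{s_l}n\to\frac{Ve^{-\gamma l}}{4bl^2}\qquad\text{and}\qquad\frac{\mathcal N(L)}n\to\frac V{8b}(L-\gamma)_+^2 .$$
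*In particular, $u_l\to\infty$ and $\liminf_n\lambda_*\ge e^{-\gamma}$.*

These eigenvalues come from the region where $A$ is of order $n^{-1/2}$. There, $\log A$ behaves like a random walk whose drift is comparable to its step size. The region has exponentially small posterior probability, but it dominates the power sums.

The auxiliary density of D&H is
$$A\sim\mathrm{IG}(a,b),\qquad\mu\mid A\sim\mathrm N\Big(\bar y,\frac{(A+V)(A+4V)}{nA}\Big).\tag{3}$$
For $\tau\in[0,\infty]$, let
$$F_l(\tau)=\sqrt{l/\pi}\int_0^\tau e^{-l(t-\gamma/t)^2/4}\,dt .$$
This function increases strictly from $0$ to $1$, by the formula $\int_0^\infty e^{-p^2t^2-r^2/t^2}dt=\sqrt\pi e^{-2pr}/(2p)$. The next result is proved in Appendix B.

**Theorem 2.** *Assume (A), fix $l$, let $\omega$ be given by (3), and let $N=N(n)$.*

*(a) If $N/\sqrt n\to\infty$ and $\log N=o(\sqrt{n/\log n})$, then $\hat s_l\to\tilde s_l$ and $\widehat{\mathrm{se}}\to0$ in probability.*

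*(b) If $\log N/\sqrt{n/2}\to\tau\in[0,\infty]$, then $\hat s_l/s_l\to F_l(\tau)$ in probability. Consequently, $\hat s_l/s_l\to1$ in probability if and only if $\log N/\sqrt n\to\infty$.*

For example, take $V=A_0=1$, $b=0.1$, $l=10$ and $N=n$. Then $\hat u_l$ converges to about $0.756$, with a vanishing estimated standard error, whereas $\liminf_n\lambda_*>0.904$. Letting $b$ decrease gives a qualitative failure.

**Corollary 3.** *Fix $a$, $V$ and a data sequence as in (A). There is a sequence $b_n\to0$ such that, with $b=b_n$, auxiliary density (3) and $N=n$, we have $\lambda_*\to1$, while for every fixed $l$,*
$$\hat u_l\to(\tilde s_l-1)^{1/l}\qquad\text{and}\qquad\widehat{\mathrm{se}}\to0$$
*in probability. The limit of $\hat u_l$ is less than one for all large $l$.*

## 4 Limits to Improvement

### 4.1 Arbitrary auxiliary densities

One can try to repair the method by changing $\omega$ and letting $l$ grow with $n$. Say that $(l,\omega,N)$ *certifies* $u\in(0,1)$ if there is a margin $\epsilon\ge0$ such that
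$$\Pr(|\hat s_l-s_l|\le\epsilon)\ge0.95\qquad\text{and}\qquad s_l+2\epsilon\le1+u^l .$$
In that case, the upper confidence limit $(\hat s_l+\epsilon-1)^{1/l}$ lies in $[\lambda_*,u]$ with probability at least $0.95$.

Let $N_n(u)$ be the least $N$ for which some $(l,\omega,N)$ certifies $u$. Here $l$, $\omega$ and $\epsilon$ may depend on the data in any way, and $W$ need not have finite variance. Appendix C contains the proof of the following result.

**Theorem 4.** *Assume (A), and let $\max\{e^{-\gamma},\rho_A\}<u<1$. Then*
$$\lim_{n\to\infty}\frac{\log N_n(u)}{\log n}=\beta(u):=\frac{2\log(1/u)}{\gamma-\log(1/u)} .$$
*The exponent is attained by taking $\omega$ to be the posterior density of $(\mu,A)$.*

Thus no tuning makes the Monte Carlo sample size independent of $n$. If $e^{-\gamma}\ge\rho_A$, then $\beta(u)\to\infty$ as $u\downarrow e^{-\gamma}$. In the example following Theorem 2, the inequality $\lambda_*\le0.92$ holds for all large $n$, but certifying it eventually takes more than $n^{10}$ draws.

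### 4.2 Beyond the trace-class property

The trace-class property says only that the eigenvalues are summable. The next result, proved in Appendix D, gives their rate of decay. Let $\mathbf E(k)=\int_0^1\sqrt{(1-k^2s^2)/(1-s^2)}\,ds$ be the complete elliptic integral of the second kind, and put
$$\kappa=\int_0^1\frac{k\,dk}{\mathbf E(k)^4}\approx0.18 .$$

**Theorem 5.** *Fix $n\ge3$, $y\in\mathbb R^n$ and $a,b,V>0$. Then $\mathcal N(L)\sim\kappa VL^3/(8b)$ as $L\to\infty$. Equivalently,*
$$\lambda_j=\exp\Big\{-(1+o(1))\Big(\frac{8bj}{\kappa V}\Big)^{1/3}\Big\}\qquad\text{as }j\to\infty .$$

Hence $\sum_j\lambda_j^p<\infty$ for every $p>0$, but the decay is never geometric. The leading constant does not depend on $n$, $y$ or $a$.

## 5 Discussion

For fixed $b$, the conclusion that D&H drew from their experiment is correct: Lemma 8, a step in the proof of Theorem 4, keeps $\lambda_*$ away from one under (A). The difficulty is that, by Corollary 3, the experiment has the same limit in a setting where that conclusion is false. Our results are asymptotic, and we make no claim about the accuracy of their individual estimates.

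Theorem 4 concerns the power sum estimator of Section 2. It does not cover other approaches, such as the random matrix method of Chakraborty and Khare (2019). It would also be of interest to describe $\mathcal N(L)$ when $n$ and $L$ grow together, which would connect Proposition 1 with Theorem 5.

# Appendix

By a change of location and scale, we may take $\bar y=0$ and $V=1$. This replaces $b$ by $b/V$, $\Delta$ by $\Delta/V$ and $A_0$ by $c=A_0/V$, so that $\gamma=bc$. Put
$$\nu=\frac{n-1}2,\quad\alpha=a+\nu,\quad D=\frac\Delta2=\nu(1+c_n),\quad B=\frac1A,\quad q=\frac B{1+B},\quad S=\frac12\sum_i(\theta_i-\bar\theta)^2 .$$
Under (A), $c_n\to c>0$. The symbols $C$ and $c_1$ denote positive constants that may change from line to line. In Appendices A–C they do not depend on $n$, and $n$ is large.

Integrating $\mu$ out of the posterior shows that $\bar\theta\sim\mathrm N(0,1/n)$ independently of $(B,S)$, and that
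$$\pi(B,S)\propto B^{\alpha-1}e^{-(b+S)B}g(S),\qquad g(S)=e^{-D-S}\sum_{j\ge0}\frac{D^jS^{\nu+j-1}}{j!\,\Gamma(\nu+j)} .\tag{4}$$
The Laplace transform of $g$ is $\hat g(B)=(1+B)^{-\nu}e^{-Dq}$.

One step from $(\mu,B)$ goes as follows. The variables $\bar\theta\sim\mathrm N(q\mu,(1-q)/n)$ and $S$ are independent, and $Y=B(b+S)$ satisfies
$$\mathrm Ee^{-sY}=e^{-sbB}(1+sq)^{-\nu}\exp\Big\{-\frac{D(1-q)sq}{1+sq}\Big\},\qquad s>-1.\tag{5}$$
Then $B'=BJ/Y$, where $J\sim\mathrm{Gamma}(\alpha,1)$ is independent, and $\mu'\sim\mathrm N(\bar\theta,1/(nB'))$. In particular, $B$ is a Markov chain on its own. From (5), $\mathrm{Var}\,Y=q^2\{\nu+2D(1-q)\}$ and $\mathrm EY=\nu(1+d)$, where
$$d=d(B)=\frac{bB}\nu+\frac{c_nB-1}{(1+B)^2} .\tag{6}$$

## A Proof of Proposition 1

We first integrate $\mu$ out of $k^l(x\mid x)$ and bound the result globally. We then take limits in the two regions that contribute, namely $B\approx1/c$ and $B$ of order $\sqrt n$.

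Use the coordinates $x=(\mu,v)$, where $v=\sqrt\nu\log B$. Let $\phi_n$ be the density of $\sqrt\nu\log(J/\nu)$. By Stirling's formula and unimodality, $\phi_n$ converges uniformly to the standard normal density. With $\xi=\sqrt\nu\log(Y/\nu)$, the $v$-chain has transition density
$$p(v'\mid v)=\mathrm E\,\phi_n(v'-v+\xi).$$

Given the path $v_0,\dots,v_l$, the variable $\mu_l$ is normal with mean $q_0\cdots q_{l-1}\mu_0$ and a variance that is free of $\mu_0$. Therefore
$$h_l(v):=\int k^l(\mu,v\mid\mu,v)\,d\mu=\mathrm E\Big[\frac{\phi_n(v-v_{l-1}+\xi_{l-1})}{1-q_0\cdots q_{l-1}}\ \Big|\ v_0=v\Big].\tag{7}$$
We have $s_l=\int h_l\,dv$, and (2) gives $h_l\le h_1=(1+B)\,p(v\mid v)$.

**Lemma 6.** *Under (A), for all large $n$ and all $B>0$,*
$$p(v\mid v)\le C\min(1,\sqrt B)\exp\{-c_1\nu\min(d^2,|d|)\}.$$

*Proof.* Let $G=(Y/\alpha)^\alpha e^{\alpha-Y}\le1$. Stirling's formula gives
$$\phi_n(\xi)=\nu^{-1/2}Y^\alpha e^{-Y}/\Gamma(\alpha)\le CG .$$
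For $|s|\le1/2$, maximizing $Ge^{sY}$ over $Y$ shows that $G\le(1-s)^{-\alpha}e^{-sY}$. Expanding (5), we obtain, uniformly in $B$,
$$\log\mathrm EG\le s(\alpha-\mathrm EY)+C\nu s^2=sa-s\nu d+C\nu s^2 .$$
Taking $s=\mathrm{sign}(d)\min\{|d|/(2C),1/2\}$ yields $\mathrm EG\le C\exp\{-c_1\nu\min(d^2,|d|)\}$.

Also, $G\le G^{1/\alpha}\le eY/\alpha$ and $\mathrm EY\le B(b+\nu+D)$, so $\mathrm EG\le C\min(1,B)$. The geometric mean of the two bounds gives the result. ∎

Let $\bar B=1/c_n$, $\bar v=\sqrt\nu\log\bar B$ and $t=bB/\sqrt\nu$.

**Lemma 7.** *Assume (A), and let $R_n\to\infty$ with $R_n=o(\sqrt{n/\log n})$. For fixed $l$ and $\tau\in(0,\infty]$:*

(i) $\displaystyle\lim_{M\to\infty}\limsup_n\int_{B\le R_n,\,|v-\bar v|>M}h_1\,dv=0$;

(ii) $\displaystyle\int_{B\le R_n}h_l\,dv\to\tilde s_l$;

(iii) $\displaystyle\frac1\nu\int_{t\le\tau}h_l\,dv\to\frac{e^{-\gamma l}}{2bl^2}F_l(\tau)$.

*Proof.* (i) We apply Lemma 6 and (6) on three ranges.

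- If $B<\bar B/2$, then $|d|\ge c_1$. This range contributes $O(\sqrt\nu e^{-c_1\nu})$.
- If $2\bar B<B\le R_n$, then $d\ge c_1/R_n$. This range contributes $O(\sqrt\nu R_ne^{-c_1\nu/R_n^2})=o(1)$.
- If $\bar B/2\le B\le2\bar B$, then $d$ is bounded and $|d|\ge c_1|v-\bar v|/\sqrt\nu-C/\nu$. Hence $h_1\le Ce^{-c_1(v-\bar v)^2}$.

For the other two parts we use the following consequence of (5) and the delta method. Along any sequence of states for which $\sqrt\nu d\to m$ and $\mathrm{Var}(Y)/\nu\to\varsigma^2$, the variable $\xi$ converges in distribution to $\mathrm N(m,\varsigma^2)$. Because this holds along arbitrary such sequences, it can be iterated over finitely many steps.

(ii) Suppose $v-\bar v\to w\in\mathbb R$. Then
$$q\to\rho_\mu,\qquad\sqrt\nu d\to(1-\rho_A)w,\qquad\mathrm{Var}(Y)/\nu\to\rho_A .$$
So $(v_i-\bar v)_i$ converges to the autoregression $w'=\rho_Aw+\mathrm N(0,1+\rho_A)$. The denominator in (7) is at least $1-q_0$. By bounded convergence,
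$$h_l(\bar v+w)\to(1-\rho_\mu^l)^{-1}f_l\big((1-\rho_A^l)w\big),$$
where $f_l$ is a centered normal density. The right side integrates to $\tilde s_l$. The bounds in (i) justify integrating the limit.

(iii) By (ii), the range $B\le R_n$ is negligible. We have $\nu^{-1}h_l\,dv=h_l\,dt/(bB)$. On $B>R_n$ we have $d\ge t/\sqrt\nu$, so Lemma 6 gives the integrable bound $h_l/B\le Ce^{-c_1\min(t^2,t)}$.

Now fix $t>0$. Then $B>R_n$ eventually, $\sqrt\nu d\to t+\gamma/t$, and $\mathrm{Var}(Y)/\nu\to1$. These limits are unaffected by bounded changes in $v$. Thus $(v_i-v_0)_i$ converges to a random walk with $\mathrm N(-t-\gamma/t,2)$ increments. Moreover, $B(1-q_0\cdots q_{l-1})$ is at least $q_0\ge1/2$ and tends to $l$ in probability. By (7),
$$\frac{h_l}{bB}\to\frac{e^{-l(t+\gamma/t)^2/4}}{bl\sqrt{4\pi l}}=\frac{e^{-\gamma l}}{2bl^2}F_l'(t).$$
Dominated convergence finishes the proof. ∎

*Proof of Proposition 1.* The first limit is Lemma 7(iii) with $\tau=\infty$. It says that the $(l-1)$th moment of the measure $n^{-1}\sum_j\lambda_j\delta_{\lambda_j}$ on $[0,1]$ converges to
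$$\frac1{4b}\int_\gamma^\infty e^{-lz}(z-\gamma)\,dz .$$
These measures therefore converge weakly to the image of $(4b)^{-1}e^{-z}(z-\gamma)_+\,dz$ under $z\mapsto e^{-z}$. The limit has no atoms. Integrating the bounded function $\lambda^{-1}1\{\lambda>e^{-L}\}$ gives the second limit. ∎

## B Proofs of Theorem 2 and Corollary 3

We divide the state space into three parts. One is not sampled at all, one satisfies a law of large numbers, and one makes a small expected contribution.

Let $\sigma^2=(A+1)(A+4)/A$ and $E_M=\{\sqrt n|\mu|\le M\sigma\}$. Given $B'=B$, we have $\mu'\sim\mathrm N(q\mu,(1-q+A)/n)$. It follows that $k(x\mid x)$ is $h_1(v)$ times a centered normal density in $\mu$ with variance $(A+1)(A+2)/(nA)\le\sigma^2/n$. By (2), for every $v$,
$$\int_{\sqrt n|\mu|>M\sigma}k^l(x\mid x)\,d\mu\le2\Phi(-M)\,h_1(v),\tag{8}$$
where $\Phi$ is the standard normal distribution function.

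In the coordinates $(\mu,v)$ we have $\pi(x\mid\theta)\le C\sqrt{nB}$, while the $\omega$-density of $v$ is $\nu^{-1/2}(bB)^ae^{-bB}/\Gamma(a)$. Hence
$$W\le C_M\sqrt\nu\,\sigma B^{1/2-a}e^{bB}\qquad\text{on }E_M.\tag{9}$$
Finally, for each $\eta\in(0,1)$ and $R>0$,
$$\Pr(\text{some draw has }B>R)\le C_\eta Ne^{-(1-\eta)bR}.\tag{10}$$

*Proof of Theorem 2(a).* Choose $R_n$ as in Lemma 7 with $\log N=o(R_n)$. By (10), with probability tending to one, no draw has $B>R_n$.

Let $H=E_M\cap\{|v-\bar v|\le M\}$. Let $T_1$ and $T_2$ be the contributions to $\hat s_l$ from draws in $H$ and in $\{B\le R_n\}\setminus H$, respectively. By (1), (8) and Lemma 7,
$$\mathrm E(T_1+T_2)\to\tilde s_l,\qquad\lim_{M\to\infty}\limsup_n\mathrm ET_2=0 .$$
By (9), $W\le C_M\sqrt n$ on $H$. So $\mathrm{Var}\,T_1\le C_M\sqrt n\,\mathrm ET_1/N\to0$. The inequalities of Chebyshev and Markov now give $\hat s_l\to\tilde s_l$ in probability.

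When no draw has $B>R_n$,
$$\widehat{\mathrm{se}}^{\,2}\le\frac2{N^2}\sum_iW_i^2\le\frac{2C_M\sqrt n}NT_1+2T_2^2 .$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\widehat{\mathrm{se}}\to0$ in probability. ∎

*Proof of Theorem 2(b).* Suppose first that $0<\tau<\infty$, and fix $0<t_0<t_1<\tau<t_2$. By (10), with probability tending to one, no draw has $t>t_2$.

Let $H=E_M\cap\{t_0\le t\le t_1\}$. Let $T_1$ and $T_2$ be the contributions from $H$ and from $\{t\le t_2\}\setminus H$. By (9), $\sup_HW\le C_Mn^Ce^{t_1\sqrt\nu}=o(N)$, so $\mathrm{Var}\,T_1=o(s_l)$. Since $s_1/s_l$ is bounded, Lemma 7(iii) and (8) give
$$\frac{\mathrm E(T_1+T_2)}{s_l}\to F_l(t_2),\qquad\limsup_n\frac{\mathrm ET_2}{s_l}\le F_l(t_0)+F_l(t_2)-F_l(t_1)+C\Phi(-M),$$
where the last $C$ does not depend on $t_0,t_1,t_2$ or $M$. Let $t_0\downarrow0$, $t_1\uparrow\tau$, $t_2\downarrow\tau$ and $M\to\infty$ to obtain the limit.

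If $\tau=0$, use the same argument with $H$ empty. If $\tau=\infty$, take $t_2=\infty$. The last assertion follows by passing to subsequences, because $F_l(\tau)<1$ for finite $\tau$. ∎

*Proof of Corollary 3.* Apply Proposition 1 and Theorem 2(a) with $b=1/j$ and $N=n$. There are integers $n_1<n_2<\cdots$ such that, for this $b$, all $n\ge n_j$ and all $l\le j$,
$$\lambda_*\ge e^{-c/j}-1/j,\qquad\Pr\big(|\hat s_l-\tilde s_l|+\widehat{\mathrm{se}}>1/j\big)<1/j .$$
Set $b_n=1/j$ for $n_j\le n<n_{j+1}$. ∎

## C Proof of Theorem 4

For the lower bound, Proposition 1 forces $l$ to be at least of order $\log n$, and a symmetrization argument shows that no auxiliary density achieves an error of smaller order than $N^{-1/2}$. The upper bound needs an estimate of $s_l$ that is uniform in $l$. Write $\delta=\log(1/u)$, so that $0<\delta<\gamma$.

*Proof of the lower bound.* Suppose that $(l,\omega,N)$ certifies $u$ with margin $\epsilon$, and fix $L>\gamma$. By Proposition 1, for large $n$ we have $s_l-1\ge c_1ne^{-Ll}$ simultaneously for all $l$. Since $s_l-1\le u^l$,
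$$l\ge\frac{\log n-C}{L-\delta}.\tag{11}$$
In particular, $u^l$, $s_l-1$ and $\epsilon$ tend to zero, uniformly over certifying triples.

Given $X$, let $\theta^{**}$ be an independent copy of $\theta^*$, and set $W'=\pi(X\mid\theta^{**})/\omega(X)$. For $\eta\in(0,1/2]$, call the draw *tied* if $|W'-W|\le\eta W$. This event does not involve $\omega(X)$.

Fix $x$ and $\theta^*$, and suppose for the moment that $\theta^{**}$ has the posterior distribution. Then $\zeta=\sqrt n\,\bar\theta^{**}$ is standard normal and independent of $S^{**}$. Also, $\log\pi(x\mid\theta^{**})$ equals a function of $(x,S^{**})$ minus $B(\zeta-\sqrt n\mu)^2/2$. Given $S^{**}$, a tie therefore confines $(\zeta-\sqrt n\mu)^2$ to an interval of length
$$2A\log\frac{1+\eta}{1-\eta}\le5\eta A .$$
This confines $\zeta$ to a set of Lebesgue measure at most $2\sqrt{5\eta A}$, which has probability at most $\sqrt{5\eta A}$.

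Under the actual law of $\theta^{**}$, the probability of a tie is larger by at most $\|r_l(x,\cdot)-1\|_{L^1(\pi)}$. Write $k^l(x\mid x)$ as $\pi(x)$ plus a nonnegative function with integral $s_l-1$. Then (1), (2) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathrm E[W\,1\{\text{tied}\}]&\le\int k^l(x\mid x)\min\big\{1,\sqrt{5\eta A}+\|r_l(x,\cdot)-1\|_{L^1(\pi)}\big\}\,dx\\&\le(s_l-1)+\sqrt{5\eta\,\mathrm E_\pi A}+\sqrt{s_{2l-1}-1}.\end{aligned}$$
Now $\mathrm E_\pi A=\mathrm E_\pi(b+S)/(\alpha-1)\le(b+\nu+D)/(\alpha-1)$, which is bounded. We can thus fix $\eta$, independently of $n$, $l$ and $\omega$, so that $\mathrm E[W1\{\text{tied}\}]\le0.01$ for large $n$.

Take $N$ independent copies of $(W,W')$, let $d_i=W_i-W_i'$, and let $\hat s_l'$ be the average of the $W_i'$. By Markov's inequality, the tied draws contribute at most $N/4$ to $\sum_iW_i$ with probability at least $0.96$. Also, $\sum_iW_i\ge3N/4$ with probability at least $0.95$. So, with probability at least $0.9$,
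$$\sum_i|d_i|\ge\eta N/2,\qquad\text{and hence}\qquad\Big(\sum_id_i^2\Big)^{1/2}\ge\eta\sqrt N/2 .$$

The $d_i$ are independent and symmetric. Conditionally on their absolute values, the Paley–Zygmund inequality gives $|\sum_id_i|\ge\frac12(\sum_id_i^2)^{1/2}$ with probability at least $3/16$. Therefore
$$\Pr\Big(|\hat s_l-\hat s_l'|\ge\frac\eta{4\sqrt N}\Big)\ge0.9\cdot\frac3{16}>0.1\ge\Pr(|\hat s_l-\hat s_l'|>2\epsilon).$$
It follows that $\eta/(4\sqrt N)\le2\epsilon\le u^l$, so $N\ge\eta^2e^{2\delta l}/16$. Insert (11) and let $L\downarrow\gamma$ to conclude that $\liminf_n\log N_n(u)/\log n\ge\beta(u)$. ∎

In the rest of this appendix, $R_n=\nu^{1/4}$ and $\bar\lambda=\max\{e^{-\gamma},\rho_A\}$.

**Lemma 8.** *Under (A), $\limsup_n\lambda_*\le\bar\lambda$. Moreover, for each $\eta>0$ there is a $C$ such that, for all large $n$ and all $l\ge1$,*
$$s_l-1\le C(\bar\lambda+\eta)^l+Cn(e^{-\gamma}+\eta)^l .$$

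*Proof.* Let $P_0$ and $P_1$ be multiplication by $1\{B\le R_n\}$ and $1\{B>R_n\}$. We bound $P_1KP_1$, show that the two regions decouple, and then treat $P_0KP_0$.

*Step 1.* For any positive function $f$ and any $\varphi\in L^2(\pi)$,
$$2|\varphi(x)\varphi(x')|\le\varphi(x)^2\frac{f(x')}{f(x)}+\varphi(x')^2\frac{f(x)}{f(x')} .$$
By reversibility, $\|P_1KP_1\|\le\sup_{B>R_n}Kf/f$; this is the Schur test. Take $f=B^m$ with $m=\sqrt{\gamma\nu}$. Then $Kf/f=\mathrm EJ^m\,\mathrm EY^{-m}$.

Fix $\varepsilon\in(0,1)$. For $0<s\le\varepsilon$, $B>R_n$ and large $n$, (5) gives
$$\begin{aligned}-\log\mathrm Ee^{-sY}-\nu\log(1+s)&\ge s\Big[bB+\frac{\nu(1-q)\{(1+c_n)q-1\}}{1+sq}\Big]\\&\ge s\Big[bB+\frac{(1-\varepsilon)^2c\nu}B\Big]\ge2(1-\varepsilon)ms .\end{aligned}$$
So $\mathrm Ee^{-sY}\le(1+s)^{-\nu'}$ for such $s$, where $\nu'=\nu+2(1-\varepsilon)m$. For $s>\varepsilon$, (5) gives $\mathrm Ee^{-sY}\le(1+\varepsilon/2)^{-\nu/2}(1+s/2)^{-\nu/2}$. Using $Y^{-m}=\Gamma(m)^{-1}\int_0^\infty s^{m-1}e^{-sY}ds$, we get
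$$\frac{Kf}f\le\frac{\Gamma(\alpha+m)}{\Gamma(\alpha)}\Big[\frac{\Gamma(\nu'-m)}{\Gamma(\nu')}+(1+\varepsilon/2)^{-\nu/2}\,2^m\frac{\Gamma(\nu/2-m)}{\Gamma(\nu/2)}\Big].$$
By Stirling's formula, the prefactor is $\nu^me^{\gamma/2+o(1)}$. The first term in brackets is $\nu^{-m}e^{\gamma/2-2(1-\varepsilon)\gamma+o(1)}$, and the second is at most $\nu^{-m}e^{-c_1\nu}$. Letting $\varepsilon\downarrow0$ gives $\limsup_n\|P_1KP_1\|\le e^{-\gamma}$.

*Step 2.* Write $P_0=P'+P''$, where $P'$ corresponds to $|v-\bar v|\le M$. Since $K^2\le K$,
$$\|P''K\|^2\le\mathrm{tr}(P''KP'')=\int_{B\le R_n,\,|v-\bar v|>M}h_1\,dv .$$
By the Cauchy–Schwarz inequality,
$$\|P'KP_1\|^2\le\sup_{|v-\bar v|\le M}\Pr(B'>R_n\mid v).$$
This tends to zero, by the convergence in the proof of Lemma 7(ii). Lemma 7(i) now implies that $\|P_0KP_1\|\to0$. By the min-max principle, the ordered eigenvalues of $K$ differ from those of $P_0KP_0\oplus P_1KP_1$ by a uniform $o(1)$.

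*Step 3.* Since $K$ has the eigenvalue one, Steps 1 and 2 show that the largest eigenvalue of $P_0KP_0$ tends to one. The kernel is nonnegative, so for fixed $l$,
$$\mathrm{tr}\,(P_0KP_0)^l\le\int_{B\le R_n}h_l\,dv\to\tilde s_l .$$
The second largest eigenvalue of $P_0KP_0$ therefore has upper limit at most $(\tilde s_l-1)^{1/l}$ for every $l$, and hence at most $\rho_A$. This proves the first assertion.

The case $l=1$ shows that $\mathrm{tr}(P_0KP_0)$ is bounded. Hence only a bounded number of eigenvalues of $K$ exceed $e^{-\gamma}+\eta$. The others contribute at most $s_1(e^{-\gamma}+\eta)^{l-1}$ to $s_l$, and $s_1=O(n)$. ∎

*Proof of the upper bound.* Fix $L\in(\delta,\gamma)$, and let $l=\lceil\log n/(L-\delta)\rceil$, so that $ne^{-Ll}\le u^l$. Lemma 8 with small $\eta$ gives $s_l-1=o(u^l)$, and also
$$s_{2l-1}-1\le(s_l-1)\lambda_*^{l-1}=o(u^{2l}).$$

By (4), the posterior density of $B$ is proportional to $B^{a-1}e^{-bB}(qe^{-(1+c_n)q})^\nu$. The function $qe^{-(1+c)q}$ has its unique maximum at $1/(1+c)<1$. Hence $\pi(B>R_n)\le e^{-c_1n}=o(u^l)$.

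Take $\omega=\pi$. Then $W=r_1(X,\theta^*)$, and $(X,\theta^*)$ has density $r_l$ relative to the product of the posterior marginals. Lemma 7(ii) gives $\|r_11\{B\le R_n\}\|^2=\int_{B\le R_n}h_1\,dv\le C$. Using (1) and (2), we obtain
$$\begin{aligned}\mathrm E[W^2\,1\{B\le R_n,\ r_l\le2\}]&\le C,\\\mathrm E[W\,1\{B\le R_n,\ r_l>2\}]&\le2\,\|r_11\{B\le R_n\}\|\,\|r_l-1\|=o(u^l),\\\mathrm E[W\,1\{B>R_n\}]&\le s_l-1+\pi(B>R_n)=o(u^l).\end{aligned}$$
Thus $\mathrm E|\hat s_l-s_l|\le C/\sqrt N+o(u^l)$. By Markov's inequality, $(l,\pi,N)$ certifies $u$ with margin $u^l/4$ once $N$ is a large constant multiple of $u^{-2l}$. Therefore $\limsup_n\log N_n(u)/\log n\le2\delta/(L-\delta)$. Let $L\uparrow\gamma$. ∎

## D Proof of Theorem 5

Hermite polynomials split the operator into a sequence of weighted Laplace transforms; compare Diaconis, Khare and Saloff-Coste (2008). We compare each of these with one model operator, count its singular values, and sum the counts.

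Estimating singular values with Blaschke products and Green potentials is a classical technique (Fisher and Micchelli, 1980; see also Li, Queffélec and Rodríguez-Piazza, 2014). The model operator and its associated matrix model, whose solution involves elliptic integrals, are known in mathematical physics (Bonelli, Grassi and Tanzini, 2017, and references therein). We prove what we need directly.

For weights $w,\tilde w$ on $(0,\infty)$, let $\mathcal N(L;w,\tilde w)$ be the number of squared singular values exceeding $e^{-L}$ of the kernel
$$\sqrt{w(x)}\,e^{-xS}\sqrt{\tilde w(S)}$$
on $L^2(0,\infty)$. This count is increasing in each weight. Multiplying a weight by a constant shifts $L$ by a constant. When $\tilde w=1$, the count is unchanged if the argument of $w$ is dilated.

Let $Q(x)=(x+1/x)/2$. For $h\ge1$, define
$$\ell(h)=h\,\mathbf E(1/h),\qquad m(h)=\frac1\pi\int_1^h\sqrt{\frac{h^2-s^2}{s^2-1}}\,ds .$$
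Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $1/h$, and let $\mathbf K_c,\mathbf E_c$ be those of the complementary modulus. Standard formulas give
$$\ell'=\mathbf K,\qquad m=h(\mathbf K_c-\mathbf E_c)/\pi,\qquad m'=\mathbf K_c/\pi.\tag{12}$$
So $\ell$ increases from $1$ to $\infty$. Define a continuous function $\psi$ by $\psi(\ell(h))=m(h)$, with $\psi=0$ on $(0,1]$.

**Lemma 9.** *(i) If $t\to\infty$, $L/t\to z\in(0,\infty)$ and $0\le\varepsilon_t\to0$, then*
$$t^{-1}\mathcal N(L;e^{-tQ}1\{x>\varepsilon_t\},1)\to\psi(z).$$
*(ii) For each $t_0>0$ there is a $C$ such that, for $t\ge t_0$ and $L>0$, the count $\mathcal N(L;e^{-tQ},1)$ is at most $1+(L+C)^2/(2t)$, and is zero if $t>L+C$.*

*Proof.* The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space of the right half-plane, in which $|F(x)|^2\le\|F\|^2/(2x)$ for $x>0$. The squared singular values are the min-max values of $\int|F|^2w\,dx/\|F\|^2$.

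For $x_1,\dots,x_p>0$, let $\mathcal B(x)=\prod_i(x-x_i)/(x+x_i)$. Multiplication by $\mathcal B$ is an isometry onto a subspace of codimension $p$. So, for $w\le e^{-tQ}$, the $(p+1)$th squared singular value is at most
$$\int_0^\infty\mathcal B(x)^2e^{-tQ(x)}\frac{dx}{2x}.\tag{13}$$

If all $x_i=1$, then $\mathcal B^2=\{(Q-1)/(Q+1)\}^p\le e^{-p/Q}$. Since $p/Q+tQ/2\ge\sqrt{2pt}$, (13) is at most $Ce^{-\sqrt{2pt}}$. For $p=0$ it is at most $Ce^{-t}$. This proves (ii).

*The equilibrium measure.* Fix $R>1$, and put $h=Q(R)$ and $I=[1/R,R]$. Define
$$\sigma(dx)=\frac{\sqrt{h^2-Q(x)^2}}{2\pi x}1_I(x)\,dx,\qquad G(x,y)=\log\Big|\frac{x+y}{x-y}\Big|,\qquad U(x)=\int G(x,y)\,\sigma(dy).$$
The measure $\sigma$ has a bounded density and total mass $m(h)$. The substitution $s=y^2$ gives a Marchenko–Pastur integral:
$$\int\frac{2y\,\sigma(dy)}{\zeta-y^2}=\int_{R^{-2}}^{R^2}\frac{\sqrt{(R^2-s)(s-R^{-2})}}{4\pi s(\zeta-s)}\,ds=\frac{\zeta-1-\sqrt{(\zeta-R^2)(\zeta-R^{-2})}}{4\zeta}.$$
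The square root is analytic off $[R^{-2},R^2]$ and asymptotic to $\zeta$ at infinity. The real part of the boundary value at $\zeta=x^2$ is $-U'(x)$. Hence $(2U+Q)'$ is zero on $I$, equals $\sqrt{Q^2-h^2}/x$ to the right of $I$, and equals $-\sqrt{Q^2-h^2}/x$ to the left.

Since $U(\infty)=0$, the value of $2U+Q$ on $I$ is
$$\lim_{T\to\infty}\Big[T-\int_h^T\sqrt{\frac{s^2-h^2}{s^2-1}}\,ds\Big].$$
This expression equals $1$ at $h=1$, and its derivative in $h$ is $\mathbf K$. By (12), it is $\ell(h)$. Thus
$$2U+Q\ge\ell(h)\text{ on }(0,\infty),\quad\text{with equality on }I.\tag{14}$$

*Discretization.* Let $p=\lfloor tm(h)\rfloor$, and choose $x_i\in I$ with $\sigma([1/R,x_i])=i/t$. Then $|x_i-x_j|\ge c_1|i-j|/t$.

The truncation $G_T=\min(G,T)$ is a bounded, uniformly continuous function of $\log(x/y)$. So $t^{-1}\sum_iG_T(x,x_i)\to\int G_T(x,y)\,\sigma(dy)$ uniformly in $x$. As $T\to\infty$, the latter integral tends uniformly to $U(x)$. The spacing of the points also gives
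$$\sum_{j\ne i}(G-G_T)(x_i,x_j)\le2\sum_{r\ge1}\log_+(Cte^{-T}/r)\le2Cte^{-T}.$$
Let $\mathcal B_i$ be $\mathcal B$ without its $i$th factor. We conclude that, uniformly in $x>0$ and in $i$,
$$|\mathcal B(x)|\le e^{-tU(x)+o(t)},\qquad|\mathcal B_i(x_i)|\ge e^{-tU(x_i)-o(t)}.\tag{15}$$

*Upper bound.* By (14) and $U\ge0$, we have $t(2U+Q)\ge(t-1)\ell(h)+Q$. By (13) and (15), the $(p+1)$th squared singular value is at most $e^{-t\ell(h)+o(t)}$.

*Lower bound.* Consider the $p$-dimensional space of functions $F(x)=P(x)/\prod_i(x+x_i)$, where $P$ is a polynomial of degree less than $p$. Lagrange interpolation gives
$$F(x)=\sum_iF(x_i)\frac{\mathcal B_i(x)}{\mathcal B_i(x_i)}\frac{2x_i}{x+x_i},\qquad\text{so}\qquad\|F\|\le\sum_i\frac{\sqrt{2x_i}\,|F(x_i)|}{|\mathcal B_i(x_i)|}.$$
By (14) and (15),
$$\|F\|^2\le e^{t\ell(h)+o(t)}\max_i|F(x_i)|^2e^{-tQ(x_i)}.$$
Let $I_i\subset I$ be an interval of length $1/t$ containing $x_i$. On $I_i$, both $e^{-tQ}$ and $\prod_j(x+x_j)$ vary by bounded factors. Expansion in Legendre polynomials gives $\sup_{I_i}|P|^2\le p^2t\int_{I_i}|P|^2$. Therefore
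$$\|F\|^2\le e^{t\ell(h)+o(t)}\int_I|F|^2e^{-tQ}\,dx .$$
Since $\varepsilon_t<1/R$ eventually, the $p$th squared singular value is at least $e^{-t\ell(h)-o(t)}$.

The count in (i) is thus eventually at most $\lfloor tm(h)\rfloor$ if $\ell(h)>z$, and at least $\lfloor tm(h)\rfloor$ if $\ell(h)<z$. Continuity of $\psi$ completes the proof. ∎

*Proof of Theorem 5.* Constants may now depend on $n$ and $y$. The conditional density $\pi(x\mid\theta)$ depends on $\theta$ only through $(\bar\theta,S)$. So the $\lambda_j$ are the squared singular values of the conditional expectation operator that maps functions of $(\bar\theta,S)$ to functions of $(\mu,B)$.

Under the posterior, given $(B,S)$, the pair $(\sqrt n\,\bar\theta,\sqrt{nq}\,\mu)$ is standard bivariate normal with correlation $\sqrt q$. If $H_k$ is the $k$th orthonormal Hermite polynomial, then
$$\mathrm E[f(S)H_k(\sqrt n\,\bar\theta)\mid\mu,B]=q^{k/2}\,\mathrm E[f(S)\mid B]\,H_k(\sqrt{nq}\,\mu).$$
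Together with (4), this gives $\mathcal N(L)=\sum_{k\ge0}\mathcal N(L;w_k,\tilde w)$, where
$$w_k(B)=\frac{q^kB^{\alpha-1}e^{-bB}}{\hat g(B)},\qquad\tilde w(S)=\frac{g(S)(b+S)^\alpha}{\Gamma(\alpha)} .$$
Fix $\varepsilon\in(0,1)$. The constants below do not depend on $k$ or $L$.

Since $\nu\ge1$, we have $\tilde w(S)\le Ce^{-(1-\varepsilon)S}$. The exponential factor is absorbed by the shift $x=B+(1-\varepsilon)/2$. Now $\log(1/q)\ge1/(B+1/2)\ge(1-\varepsilon)/x$, and $1/x$ is bounded. So
$$w_k(B)\le C\exp[-(1-\varepsilon)\{bx+(k+1)/x\}].$$
After a dilation, we obtain
$$\mathcal N(L;w_k,\tilde w)\le\mathcal N(L+C;e^{-tQ},1),\qquad t=2(1-\varepsilon)\sqrt{b(k+1)}.\tag{16}$$

In the other direction, $\tilde w(S)\ge c_1e^{-2S}1\{S>\varepsilon b/2\}$. Put $x=B+1$ and translate $S$ by $\varepsilon b/2$. This replaces the second weight by a constant and multiplies the first by $e^{-\varepsilon bx}$. Since $q=1-1/x$, there is an $x_0$, free of $k$, such that
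$$w_k(B)e^{-\varepsilon bx}\ge c_1\exp\{-(1+\varepsilon)(bx+k/x)\}\qquad\text{for }x>x_0 .$$
Hence, for $k\ge1$,
$$\mathcal N(L;w_k,\tilde w)\ge\mathcal N\big(L-C;e^{-tQ}1\{x>x_0\sqrt{b/k}\},1\big),\qquad t=2(1+\varepsilon)\sqrt{bk}.\tag{17}$$

Sum (16) and (17) over $k$, divide by $L^3$, and regard each sum as an integral in $s=k/L^2$. Lemma 9(i) gives the pointwise limit $\tau\psi(1/\tau)$, where $\tau=2(1\mp\varepsilon)\sqrt{bs}$. Lemma 9(ii) gives a dominating function $C(1+s^{-1/2})$ on a bounded interval. Applying dominated convergence and then letting $\varepsilon\downarrow0$ yields
$$\frac{\mathcal N(L)}{L^3}\to\frac1{2b}\int_0^1\tau^2\psi(1/\tau)\,d\tau=\frac{I_0}{2b},\qquad I_0:=\int_1^\infty\frac{m\,\ell'}{\ell^4}\,dh .$$

It remains to evaluate $I_0$. Since $m(1)=0$ and $m(h)=O(h\log h)$, integration by parts gives $\int_1^\infty m'\ell^{-3}\,dh=3I_0$. By (12) and Legendre's relation $\mathbf E\mathbf K_c+\mathbf E_c\mathbf K-\mathbf K\mathbf K_c=\pi/2$, we have $m'\ell-m\ell'=h/2$. Therefore
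$$2I_0=\int_1^\infty\frac h{2\ell(h)^4}\,dh=\frac\kappa2 .$$
So $\mathcal N(L)\sim\kappa L^3/(8b)$. Replacing $b$ by $b/V$ restores the original scale, and inverting the counting function gives the formula for $\lambda_j$. ∎
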